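# The Approximability of Minimax Multiple Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that each of $m$ classes in $\mathbb R^n$ is specified by a mean vector and a covariance matrix. Kitahara, Mizuno and Nakata [9] pose the problem of choosing linear classifiers with the least worst-case misclassification probability $\bar\alpha^*$, and leave its efficient solution open. They solve a pairwise substitute, which approximates the problem within the factor $m-1$ and has positive optimal accuracy exactly when the means are distinct.

We determine the approximation exponent of the original problem. For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish $\bar\alpha^*\le(m+n)^{-1+\epsilon}$ from $\bar\alpha^*=1$, even for distinct means, diagonal covariance matrices and polynomially bounded integer data. The exponent is optimal, because the pairwise substitute attains the factor $\min\{m-1,n+1\}$. When $m$ is fixed, we improve the factor $m-1$ to $1+\epsilon$ by an algorithm whose running time is polynomial in $n$, the length of the data and $1/\epsilon$.

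**Keywords:** Optimization, multiple classification, minimax probability machine, hardness of approximation, semidefinite programming

## 1. Introduction

In the minimax approach to classification, a classifier is judged by its largest error over all distributions with prescribed first and second moments. Lanckriet et al. [10] introduce this approach for two classes and compute an optimal linear classifier by Second Order Cone Programming (SOCP).

Kitahara, Mizuno and Nakata [9] formulate the problem for $m$ classes. Having no efficient method for minimizing the worst-case error $\bar\alpha$, they minimize the largest pairwise error $\bar\beta$ by a parametric SOCP, and they show that $\bar\beta\le\bar\alpha\le(m-1)\bar\beta$. Their Theorem 3.1 says that $\bar\beta<1$ is attainable if and only if the means are distinct. Two questions remain. Is there a tractable criterion for the attainability of $\bar\alpha<1$? Can the factor $m-1$ be reduced?

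Later work clarifies the structure of such problems. Vandenberghe, Boyd and Comanor [14] evaluate the worst-case probability of a given region by Semidefinite Programming (SDP). Zymler, Kuhn and Rustem [16] represent joint chance constraints with known moments by constraints which are semidefinite once certain scaling parameters are fixed. Their alternating method for choosing these parameters has no guarantee of global optimality. NP-hardness is known for other ambiguous joint chance constraints and for their optimized Bonferroni approximations [7, 15]. These results do not cover the problem of [9], which has no side constraints and whose random inequalities are all differences of $m$ freely chosen functions. To our knowledge, its complexity has remained open and $m-1$ is the best published factor.

In this paper we answer both questions. Our main result, Theorem 3.1, shows that finding a classifier with $\bar\alpha<1$ is NP-hard even when one with $\bar\alpha\le(m+n)^{-1+\epsilon}$ exists. Hence, unless P = NP, the criterion of [9] has no tractable counterpart for the true error, and no polynomial time algorithm achieves the factor $(m+n)^{1-\epsilon}$. This matches, in the exponent, the factor $\min\{m-1,n+1\}$ which we verify for the SOCP. The difficulty disappears when the number of classes is fixed: Theorem 4.1 gives a fully polynomial time approximation scheme in arbitrary dimension.

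Section 2 reviews the problem and sharpens the bound of [9]. Section 3 proves the hardness theorem, and Section 4 presents the approximation scheme. Section 5 contains concluding remarks. A combinatorial lemma is proved in the Appendix.

## 2. The Minimax Problem and Its Pairwise Approximation

Class $i$ has mean $\mu_i\in\mathbb R^n$ and positive definite covariance matrix $\Sigma_i$, and there are $m\ge2$ classes. A *classifier* is a family of functions $f_i(x)=a_i^Tx+b_i$, one for each class. Put
$$g_{ij}=f_j-f_i,\qquad s_{ij}=g_{ij}(\mu_i),\qquad \sigma_{ij}=\|\Sigma_i^{1/2}(a_j-a_i)\|.$$
The regions $R_i=\{x: g_{ij}(x)>0\text{ for all }j\ne i\}$ are pairwise disjoint. Following [9], define
$$\bar\alpha_i=\sup_{x\sim(\mu_i,\Sigma_i)}\Pr\{x\notin R_i\},\qquad \bar\alpha=\max_i\bar\alpha_i,\qquad \bar\beta=\max_{i\ne j}\sup_{x\sim(\mu_i,\Sigma_i)}\Pr\{g_{ij}(x)\le0\},$$
where $x\sim(\mu_i,\Sigma_i)$ ranges over the distributions with these moments. Let $\bar\alpha^*$ and $\bar\beta^*$ be the infima over all classifiers. Computing $\bar\alpha^*$ is problem (3.4) of [9], and computing $\bar\beta^*$ is their problem (3.8).

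The one-sided Chebyshev bound (see [10]) states that
$$\sup_{x\sim(\mu_i,\Sigma_i)}\Pr\{g_{ij}(x)\le0\}=\begin{cases}\sigma_{ij}^2/(\sigma_{ij}^2+s_{ij}^2)&\text{if }s_{ij}>0,\\ 1&\text{otherwise.}\end{cases}\tag{2.1}$$
Combining it with the classical multivariate Chebyshev inequality gives the following bound.

**Lemma 2.1** *Let $r=\min\{m-1,n+1\}$. Every classifier satisfies $\bar\beta\le\bar\alpha\le r\bar\beta$.*

**Proof:** The inequalities $\bar\beta\le\bar\alpha\le(m-1)\bar\beta$ are Lemma 3.1 of [9]. For the remaining one, we may assume $\bar\beta<1/(n+1)$. Then all $s_{ij}$ with $i\ne j$ are positive. Since $s_{ij}+s_{ji}=(a_j-a_i)^T(\mu_i-\mu_j)$, we have $\sigma_{ij}>0$ and $\bar\beta>0$.

By (2.1), $s_{ij}\ge\eta\sigma_{ij}$, where $\eta=\sqrt{(1-\bar\beta)/\bar\beta}$. So $R_i$ contains every $x$ with $\|\Sigma_i^{-1/2}(x-\mu_i)\|<\eta$. The square of this norm has expectation $n$, and Markov's inequality yields
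$$\bar\alpha_i\le \frac{n\bar\beta}{1-\bar\beta}\le(n+1)\bar\beta.\qquad\square$$

Thus a classifier with $\bar\beta\le(1+\epsilon)\bar\beta^*$ has $\bar\alpha\le(1+\epsilon)r\bar\alpha^*$. In particular, a sufficiently accurate solution of the parametric SOCP has $\bar\alpha<1$ whenever $\bar\alpha^*<1/r$.

## 3. The Hardness of the Minimax Problem

In this section we show that the threshold $1/r$ and the factor $r$ both have the best possible exponent.

**Theorem 3.1** *Fix $\epsilon\in(0,1)$. It is NP-hard to distinguish between*
$$\text{(Y)}\quad\bar\alpha^*\le(m+n)^{-1+\epsilon}\qquad\text{and}\qquad\text{(N)}\quad\bar\alpha^*=1,$$
*even if the means are distinct, the covariance matrices are diagonal, and all entries are integers bounded by a polynomial in $m+n$.*

*Moreover, unless P = NP, no polynomial time algorithm finds a classifier with $\bar\alpha<1$ for every instance satisfying (Y), and none always finds a classifier with $\bar\alpha\le(m+n)^{1-\epsilon}\bar\alpha^*$.*

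The idea is that linear classifiers can split off one class after another. Splitting off a class along a coordinate is nearly free if all classes with a large variance in that coordinate have already been removed. Finding a good order of removal turns out to be hard.

### 3.1. Rule systems

A *rule system* consists of a finite set $V$ of nodes, a set $I\subseteq V$ of inputs, a target $z\in V$, and rules $B\to v$ with *body* $B\subseteq V$ and *head* $v\in V$. Its *size* is the number of nodes plus the number of rules. The closure $\mathrm{cl}(S)$ is the smallest superset of $S$ which contains the head of a rule whenever it contains the body. A *key* is a set $S\subseteq I$ with $z\in\mathrm{cl}(S)$.

**Lemma 3.1** *Fix $\epsilon\in(0,1)$ and $Z_0$. From a 3-CNF formula one can construct in polynomial time a rule system of size $Z\ge Z_0$ and positive integers $k,K\le Z$ with $K/k\ge Z^{1-\epsilon}$, such that the following hold. If the formula is satisfiable, some key has at most $k$ elements. Otherwise every key has at least $K$ elements.*

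Finding a smallest key is the circuit version of the minimum monotone satisfying assignment problem [1, 3]. We use Lemma 3.1 as a tool and claim no priority for it. A complete proof is given in the Appendix.

### 3.2. Construction of the classes

Take a rule system and a positive integer $K$. Add the rule $\{z\}\to v$ for every $v\in V$. The keys do not change, every key now has closure $V$, and every node is the head of a rule.

The space $\mathbb R^n$ has a *rule coordinate* for each rule, an *input coordinate* for each input, and one further coordinate $*$. The head of a rule coordinate is the head of its rule, and the head of an input coordinate is that input. We write $e_p$ for the unit vector of coordinate $p$, and set
$$L=4nK,\qquad W=288n^2L^4,\qquad \Lambda=420L^2W.$$
There are $m=2|V|+7$ classes, listed in Table 1. All covariance matrices are diagonal.

**Table 1: The classes of the reduction**

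| Class | Mean | Variances (all others equal 1) |
|---|---|---|
| Class $0$ | $0$ | $4L^2/K$ in each input coordinate |
| node class $(v,\omega)$, $v\in V$, $\omega=\pm1$ | $\omega L\sum_{\mathrm{head}(p)=v}e_p$ | $W^2$ in each rule coordinate whose body contains $v$ |
| guard $h\in\{\pm1,\pm2,\pm3\}$ | $hLe_*$ | $\Lambda^2$ in each coordinate except $*$ |

The means are distinct, and all entries are integers bounded by a polynomial in $n$ and $K$.

### 3.3. A classifier obtained from a key

**Lemma 3.2** *If $S$ is a key, then $\bar\alpha^*\le(64|S|+2)/K$.*

**Proof:** Order $V$ so that $S$ comes first and each other node is the head of a rule whose body consists of earlier nodes. Let $p(v)$ be the input coordinate of $v$ if $v\in S$, and the coordinate of that rule otherwise.

For this proof, number the classes $1,\dots,m$ as follows. The guards $3,-3,2,-2,1,-1$ come first. The pairs $(v,1),(v,-1)$ follow in the order of $V$, and Class 0 comes last. To each class $i<m$ attach the test
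$$\varphi_i(x)=\begin{cases}\mathrm{sgn}(h)\,x_*/L-|h|+1/2&\text{for guard }h,\\ \omega x_{p(v)}/L-1/2&\text{for class }(v,\omega).\end{cases}$$
Then $\varphi_i(\mu_i)=1/2$ for $i<m$, and $\varphi_l(\mu_i)\le-1/2$ for $l<i\le m$.

By Chebyshev's inequality, there is $T\ge1$ such that $\Pr\{\max_l|\varphi_l(x)|>T\}\le1/K$ for every admissible distribution of every class. Define
$$f_i=-(5T)^{m-i}\varphi_i\quad(i<m),\qquad f_m=0.$$
Suppose that $\max_l|\varphi_l(x)|\le T$, and that $x$ differs from $\mu_i$ by less than $L/4$ in each coordinate used by a test $\varphi_l$ with $l\le i$. Then $f_l(x)>0$ for $l<i$. If $i<m$, we also have
$$f_i(x)\le-(5T)^{m-i}/4<-(5T)^{m-i-1}T\le f_l(x)\qquad(l>i).$$
In either case $x\in R_i$.

It remains to bound the probability of a deviation in these coordinates. For a guard, only the coordinate $*$ is involved. For a node class $(v,\omega)$, the bodies of all rules involved precede $v$. So in both cases every coordinate involved has variance 1. For Class 0, exactly $|S|$ of them have variance $4L^2/K$, and the others have variance 1. Chebyshev's inequality and the union bound give
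$$\bar\alpha\le\frac{64|S|}{K}+\frac{16n}{L^2}+\frac1K\le\frac{64|S|+2}{K}.\qquad\square$$

### 3.4. A key obtained from a classifier

We first record two consequences of $\bar\alpha_i<1$, valid for arbitrary data. A *$\Sigma$-ball* of radius $\rho$ is a set of the form $\{x:\|\Sigma^{-1/2}(x-c)\|\le\rho\}$.

**Lemma 3.3** *Suppose that $\bar\alpha_i<1$.*

*(a) Every distribution with mean $\mu_i$ and covariance matrix $\Sigma'\preceq\Sigma_i$ gives positive probability to $R_i$. In particular, $s_{ij}>0$ for all $j\ne i$.*

*(b) If $\sigma_{ij}\ge2\rho s_{ij}$ for some $j\ne i$ and $\rho>0$, then $R_i$ contains a $\Sigma_i$-ball of radius $\rho$ with $\mu_i$ on its boundary.*

**Proof:** (a) Suppose that the distribution gives probability zero to $R_i$. For $\theta\in(0,1)$, give it weight $1-\theta$ and mix it with a normal distribution of mean $\mu_i$ and covariance matrix $(\Sigma_i-(1-\theta)\Sigma')/\theta$. The mixture has moments $(\mu_i,\Sigma_i)$, so $\bar\alpha_i\ge1-\theta$. Letting $\theta\to0$ gives a contradiction. The last assertion follows by taking the point mass at $\mu_i$.

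(b) By an affine change of variables, assume $\mu_i=0$ and that $\Sigma_i$ is the identity. Write $g_{ij}(x)=s+a^Tx$, so that $\|a\|\ge2\rho s>0$. Consider the ball with center $\rho a/\|a\|$ and radius $\rho$. Each point $w\ne0$ of this ball satisfies
$$0<\|w\|^2\le2\rho\,a^Tw/\|a\|\le a^Tw/s.$$
Hence $w'=-w/\|w\|^2$ has $g_{ij}(w')\le0$, and so $w'\notin R_i$. The distribution on $\{w,w'\}$ with mean zero has covariance matrix $ww^T/\|w\|^2\preceq\Sigma_i$. By (a), $w\in R_i$. The origin also lies in $R_i$ by (a). $\square$

In general, $\bar\alpha<1$ gives no lower bound on the ratios $s_{ij}/\sigma_{ij}$. The guards are there to supply one.

**Lemma 3.4** *For the classes of Table 1, every classifier with $\bar\alpha<1$ satisfies*
$$\sigma_{ij}\le6Ls_{ij}\qquad\text{whenever }i\text{ is not a guard}.\tag{3.1}$$

**Proof:** Call a guard $i$ *exposed* if $\sigma_{ij}\ge60Ls_{ij}$ for some $j\ne i$. We claim that at most two guards are exposed.

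The guards share one covariance matrix, and we measure distances in the corresponding norm. Their means are then at distance at most $6L$ from one another. By Lemma 3.3(b), three exposed guards would give three disjoint balls of radius $30L$, with centers $\mu_i+30Lw_i$ for unit vectors $w_i$. Two of any three unit vectors are at distance at most $\sqrt3$. The corresponding centers are at distance at most $6L+30\sqrt3L<60L$, so their balls intersect. This proves the claim.

Consequently some positive guard and some negative guard are not exposed. The region of such a guard $h$ contains the ball of radius $1/(60L)$ about its mean. In particular, it contains every point with $x_*=hL$ and Euclidean norm at most $\Lambda/(60L)=7LW$.

Now suppose that (3.1) fails for a class $i$. Then $R_i$ contains a $\Sigma_i$-ball of radius $3L$ through $\mu_i$. All variances of Class $i$ are at most $W^2$, so every point of this ball has Euclidean norm at most $nL+6LW\le7LW$. The values of $x_*$ on the ball form an interval of length $6L$ containing 0. This interval contains $[0,3L]$ or $[-3L,0]$. Hence $R_i$ meets the region of a guard which is not exposed, a contradiction. $\square$

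**Lemma 3.5** *If a classifier for Table 1 has $\bar\alpha<1$, then there is a key with fewer than $K$ elements. For a rational classifier, such a key can be computed in polynomial time.*

**Proof:** Subtract $f_0$ from all functions, so that $f_0=0$. For a node class $c=(v,\omega)$, let $a_{cp}$ denote the entries of $a_c$ and put
$$G_c=s_{0c}+s_{c0}=-a_c^T\mu_c=\sum_{\mathrm{head}(p)=v}(-\omega La_{cp}).\tag{3.2}$$
Both $s_{0c}$ and $s_{c0}$ are positive by Lemma 3.3(a). Call $c$ *paid* if $v$ is an input and its input coordinate contributes at least $G_c/2$ to the sum. Let $S$ be the set of inputs $v$ for which both $(v,1)$ and $(v,-1)$ are paid. We show that $S$ is the required key.

*The set $S$ has fewer than $K$ elements.* We may assume $S\neq\emptyset$. Let $p$ be the input coordinate of $v\in S$, and let $c=(v,\omega)$. Then
$$f_c(2\omega Le_p)=s_{0c}+2\omega La_{cp}\le s_{0c}-G_c<0.$$
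So the $2|S|$ points $\pm2Le_p$ all lie outside $R_0$. The uniform distribution on them has mean zero and a diagonal covariance matrix, whose nonzero entries equal $4L^2/|S|$ and lie in input coordinates. Lemma 3.3(a) therefore forces $|S|<K$.

*The set $S$ is a key.* Suppose not, so that $U=V\setminus\mathrm{cl}(S)$ is nonempty. For each $v\in U$ choose a class $(v,\omega)$ which is not paid, and let $C$ be the set of chosen classes. Define
$$A=\max\{|a_{cp}|:c\in C,\ \mathrm{head}(p)\in U\}.$$
For $c,d\in C$ we have $|a_c^T\mu_d|\le nLA$. By (3.2), it follows that $A>0$, that $s_{0c},s_{d0}\le nLA$, and that
$$s_{dc}=s_{0c}+a_c^T\mu_d+s_{d0}\le3nLA.$$

Let $p$ be a rule coordinate with head in $U$. Since $\mathrm{cl}(S)$ is closed under the rules, the body contains a node of $U$. The class $d\in C$ chosen for that node has variance $W^2$ in coordinate $p$. By (3.1), every $c\in C$ satisfies
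$$W|a_{cp}|\le W|a_{cp}-a_{dp}|+W|a_{dp}|\le\sigma_{dc}+\sigma_{d0}\le24nL^2A.\tag{3.3}$$
Since $24nL^2<W$, the maximum $A$ is attained at an input coordinate, by some class $c\in C$. Class 0 has variance at least 1 in that coordinate, so
$$A\le\sigma_{0c}\le6Ls_{0c}\le6LG_c.$$
By (3.3), the total contribution of the rule coordinates to the sum (3.2) for this class is at most
$$nL\cdot\frac{24nL^2}{W}\cdot6LG_c=\frac{G_c}2.$$
The remainder, which is at least $G_c/2>0$, must come from an input coordinate. Thus $c$ is paid, contrary to the choice of $C$. $\square$

**Proof of Theorem 3.1:** Apply Lemma 3.1 with $\epsilon/2$, and construct the classes of Table 1. Then $Z\le m+n\le4Z+8$, so the entries are polynomially bounded. If the formula is satisfiable, Lemma 3.2 gives
$$\bar\alpha^*\le66k/K\le66Z^{-1+\epsilon/2}\le(m+n)^{-1+\epsilon},$$
provided that $Z_0$ is large enough. If it is not satisfiable, Lemma 3.5 gives $\bar\alpha^*=1$. This proves the first assertion.

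Suppose that a polynomial time algorithm finds a classifier with $\bar\alpha<1$ in case (Y). Run it, within its time bound, on the constructed instance. Compute the set $S$ of Lemma 3.5 from its output, and test whether $S$ is a key with $|S|<K$. The test succeeds exactly when the formula is satisfiable, so P = NP.

Finally, an algorithm with factor $(m+n)^{1-\epsilon}$ would return a classifier with $\bar\alpha\le(m+n)^{-\epsilon/2}<1$ on every instance satisfying (Y) for $\epsilon/2$. This again implies P = NP. $\square$

## 4. An Approximation Scheme for a Fixed Number of Classes

The instances of Section 3 have many classes. We now show that the problem is tractable for each fixed $m$. We use an SDP with scaling parameters, as in [16], and prove that a grid of polynomial size contains nearly optimal parameters.

### 4.1. A parametric SDP

Assume that the data are rational. Write $E_i$ for expectation under the moments of Class $i$, and let $M_i=E_i[\hat x\hat x^T]$, where $\hat x=(x^T,1)^T$. Compute an integer $\kappa\ge2$ of polynomial length such that all eigenvalues of all $M_i$ lie in $[\kappa^{-2},\kappa^2]$. For an affine function $g$, let $\|g\|$ be the Euclidean norm of its coefficients. Then
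$$\kappa^{-1}\|g\|\le(E_i[g^2])^{1/2}\le\kappa\|g\|.\tag{4.1}$$
It follows that $\|\mu_i\|\le\kappa$ and $\sigma_{ij}\ge\|a_j-a_i\|/\kappa$. Since $s_{ij}+s_{ji}\le2\kappa\|a_j-a_i\|$, either $s_{ij}\le\kappa^2\sigma_{ij}$ or $s_{ji}\le\kappa^2\sigma_{ji}$. By (2.1),
$$\bar\alpha^*\ge1/(2\kappa^4).\tag{4.2}$$

For positive parameters $\tau=(\tau_{ij})_{i\ne j}$, consider the following problem in the functions $f_i$ and the quadratic polynomials $q_i(x)=\hat x^TQ_i\hat x$, with $Q_i$ symmetric:
$$\begin{array}{ll}\min&\max_i E_i[q_i]\\ \text{subject to}&q_i(x)\ge1-\tau_{ij}g_{ij}(x)\quad(x\in\mathbb R^n,\ j\ne i),\\ &0\preceq Q_i\preceq4\kappa^2I_{n+1},\quad\|f_i\|\le m.\end{array}\tag{4.3}$$
This is an SDP, since a quadratic polynomial is nonnegative exactly when its matrix is positive semidefinite. A feasible $q_i$ is nonnegative, and it is at least 1 outside $R_i$. So the objective value is an upper bound on $\bar\alpha$ for the classifier $(f_i)$.

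For the converse, we use the duality theorem for moment problems [8, 14]. It states that, for $\Sigma_i\succ0$, the value $\bar\alpha_i$ is the infimum of $E_i[q]$ over polynomials $q$ of degree at most two which are nonnegative everywhere and at least 1 outside $R_i$.

**Lemma 4.1** *If $\bar\alpha_i<\gamma\le1$, there are a quadratic polynomial $q_i$ and numbers $t_{ij}>0$ such that $E_i[q_i]<\gamma$ and $q_i\ge(1-t_{ij}g_{ij})^2$ for all $j\ne i$.*

**Proof:** Take $q$ as in the duality theorem with $E_i[q]<\gamma$. Its minimum $q_0$ lies in $[0,1)$. The polynomial $q_i=(q-q_0)/(1-q_0)$ is still at least 1 outside $R_i$, and $E_i[q_i]\le E_i[q]$. It has the form $\|B(x-c)\|^2$.

Each $g_{ij}$ is positive on the set $\{x:\|B(x-c)\|<1\}$, which is symmetric about $c$. Hence $g_{ij}(c)>0$ and
$$|g_{ij}(x)-g_{ij}(c)|\le g_{ij}(c)\|B(x-c)\|\qquad(x\in\mathbb R^n).$$
Take $t_{ij}=1/g_{ij}(c)$. $\square$

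### 4.2. Compression of scales

The numbers $t_{ij}$ may differ by arbitrarily large factors, because the functions $g_{ij}$ may have very different sizes. The next lemma bounds these factors while nearly preserving every decision hyperplane.

**Lemma 4.2** *Let $f_1,\dots,f_m$ be distinct affine functions, and let $\zeta\in(0,1)$. There are affine functions $f_i'$ with $\|f_i'\|\le m$ and numbers $\lambda_{ij}$ such that $g'_{ij}=f'_j-f'_i$ satisfies*
$$\|\lambda_{ij}g'_{ij}-g_{ij}\|\le m\zeta\|g_{ij}\|,\qquad\|g_{ij}\|/m\le\lambda_{ij}\le\zeta^{-m}\|g_{ij}\|\qquad(i\ne j).$$

**Proof:** Take a minimum spanning tree of the points $f_i$, with edge lengths $d_1\ge\dots\ge d_{m-1}$. Define new lengths by
$$d_1'=1,\qquad d'_{k+1}/d'_k=\max\{d_{k+1}/d_k,\zeta\}.$$
Then $\zeta^m\le d'_k\le1$. Set $f_1'=0$, and place the other $f'_i$ so that each tree edge has its old direction and its new length. Clearly $\|f'_i\|\le m$.

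Given $i\ne j$, let $k$ be the smallest index of an edge on the tree path between them, and put $\lambda_{ij}=d_k/d_k'$. Minimality of the tree and the triangle inequality give $d_k\le\|g_{ij}\|\le md_k$. This proves the bounds on $\lambda_{ij}$.

Consider an edge $l\ge k$ of the path. If none of the consecutive ratios between indices $k$ and $l$ was changed, then $\lambda_{ij}d'_l=d_l$. Otherwise both numbers lie in $(0,\zeta d_k]$. Summing along the path proves the first inequality. $\square$

### 4.3. The algorithm

The algorithm is stated in Table 2.

**Table 2: The approximation scheme**

| Step | Operation |
|---|---|
| Input | The moments $(\mu_i,\Sigma_i)$ and a rational $\epsilon\in(0,1)$. |
| 1 | Set $\delta=\epsilon/10$ and $\zeta=\delta/(4m^2\kappa^4)$. |
| 2 | Let $\mathcal T$ be the set of integer powers of $1+\delta$ in $[\delta/(m\kappa),\,5\kappa\zeta^{-m}]$. |
| 3 | For each $\tau\in\mathcal T^{m(m-1)}$, find a feasible solution of (4.3) within $\delta/(2\kappa^4)$ of its optimal value. |
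| Output | The classifier of the solution with the least objective value. |

**Theorem 4.1** *The algorithm returns a classifier with $\bar\alpha\le(1+\epsilon)\bar\alpha^*$ after solving*
$$\bigl(O(m\epsilon^{-1}\log(m\kappa/\epsilon))\bigr)^{m(m-1)}$$
*SDPs. For fixed $m$, its running time is polynomial in the input length and $1/\epsilon$.*

**Proof:** The number of SDPs follows from the definition of $\mathcal T$. The feasible set of (4.3) is explicitly bounded, and it contains a ball about $(f_i,Q_i)=(0,2I_{n+1})$ whose radius has polynomial length. So the ellipsoid method [4] solves each SDP in Step 3 in polynomial time. Exact feasibility is obtained by moving slightly towards this interior point.

If $\bar\alpha^*>1/(1+\epsilon)$, every classifier meets the guarantee. Otherwise $(1+\delta)\bar\alpha^*\le1-2\delta$. Choose a classifier with $\bar\alpha<(1+\delta)\bar\alpha^*$. Its functions $f_i$ are distinct. Lemma 4.1 gives $q_i$ and $t_{ij}$ with
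$$E_i[(1-t_{ij}g_{ij})^2]\le E_i[q_i]<(1+\delta)\bar\alpha^*\le(1-\delta)^2.$$
The triangle inequality in $L^2$ and (4.1) yield
$$\delta/\kappa\le t_{ij}\|g_{ij}\|\le2\kappa.$$

Apply Lemma 4.2, and put $t'_{ij}=t_{ij}\lambda_{ij}$ and $\Delta_{ij}=t'_{ij}g'_{ij}-t_{ij}g_{ij}$. Then
$$\delta/(m\kappa)\le t'_{ij}\le2\kappa\zeta^{-m},\qquad E_i[\Delta_{ij}^2]\le4m^2\kappa^4\zeta^2.$$
The quadratic polynomial
$$q_i'=(1+\delta)q_i+(1+1/\delta)\sum_{j\ne i}\Delta_{ij}^2$$
dominates each $(1-t'_{ij}g'_{ij})^2$. By the choice of $\zeta$ and (4.2),
$$E_i[q'_i]\le(1+\delta)^2\bar\alpha^*+8m^3\kappa^4\zeta^2/\delta\le(1+\delta)^3\bar\alpha^*.$$

Choose $\tau_{ij}\in\mathcal T$ so that $\theta=\tau_{ij}/(2t'_{ij})$ lies in $[1,1+\delta]$. With $u=1-t'_{ij}g'_{ij}$, we have
$$1-\tau_{ij}g'_{ij}=\theta u^2-\theta(1-u)^2+1-\theta\le(1+\delta)q'_i.$$
The polynomial $(1+\delta)q_i'$ is nonnegative and has expectation at most $(1+\delta)^4\bar\alpha^*<2$. So its matrix has trace at most $2\kappa^2$. Hence $(f'_i,(1+\delta)q'_i)$ is feasible for (4.3) at this grid point. By (4.2), the output satisfies
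$$\bar\alpha\le(1+\delta)^4\bar\alpha^*+\delta\bar\alpha^*\le(1+\epsilon)\bar\alpha^*.\qquad\square$$

## 5. Conclusions

We have studied the minimax problem of [9] with its true misclassification probability. In general, deciding whether positive worst-case accuracy is attainable is strongly NP-hard. The parametric SOCP achieves the factor $\min\{m-1,n+1\}$, while the factor $(m+n)^{1-\epsilon}$ cannot be achieved in polynomial time unless P = NP. For each fixed number of classes, the factor $1+\epsilon$ can be achieved in polynomial time.

Theorem 3.1 leaves room for gains of lower order, such as a logarithmic factor. The grid of Table 2 is large even for small $m$, and we have not tested the scheme numerically. A more economical search over the scaling parameters would be useful in practice.

## A. Proof of Lemma 3.1

We first create a gap in a system with few inputs, and then compose copies of that system until the gap is nearly the whole size. The use of expanding graphs for gaps in monotone problems goes back to Umans [13]. Taking a conjunction over a family of hash functions, one of which is injective on a relevant set, comes from color coding [2] and from Marx [11]. Hair and Sahai [6] obtain a nearly linear gap for the minimum distance of codes by a different construction.

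We need the following theorem.

**Lemma A.1** (Guruswami, Umans and Vadhan [5, Theorem 3.3]) *Let $d,h,\ell$ be positive integers and let $P$ be an irreducible polynomial of degree $d$ over $\mathbb F_q$. Identify $\mathbb F_q^d$ with the polynomials of degree less than $d$, and define*
$$H_p(u)=\bigl((u^{h^j}\bmod P)(p)\bigr)_{j=0}^{\ell-1},\qquad\Gamma(u)=\{(p,H_p(u)):p\in\mathbb F_q\}\subseteq\mathbb F_q^{\ell+1}.$$
*For every $U\subseteq\mathbb F_q^d$ with $|U|\le h^\ell$, the set $\Gamma(U)=\bigcup_{u\in U}\Gamma(u)$ satisfies*
$$|\Gamma(U)|\ge\bigl(q-(d-1)(h-1)\ell\bigr)|U|.$$

We take $q$ and $h$ to be powers of two, so that each $H_p$ is additive. The required fields and irreducible polynomials can be constructed in deterministic polynomial time [12].

**Proof of Lemma 3.1:** *Step 1: a sum problem.* Let $d$ be the number of literal occurrences in the formula, and index the coordinates of $\mathbb F_2^d$ by them. For each variable, form the set of two vectors which record the truth values of its occurrences under its two assignments and vanish elsewhere. For each clause, form the set of nonzero vectors supported on its occurrences. Call these sets $A_1,\dots,A_J$, and put $Y_t=A_1+\dots+A_t$ and $Y_0=\{0\}$. The formula is satisfiable if and only if $0\in Y_J$.

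Fix an integer $\ell\ge5$ with $(\ell-2)/(\ell+12)\ge1-\epsilon$. Let $N$ be the least power of two exceeding $d$, $\sum_t|A_t|$, $\ell^2$, $Z_0$ and a sufficiently large constant. Set
$$h=N^\ell,\quad q=N^{\ell+2},\quad k_0=N^{\ell+3},\quad K_0=N^{\ell^2},\quad D=q^{\ell+1}.$$
Regard $\mathbb F_2^d$ as a subset of $\mathbb F_q^d$. Lemma A.1 gives
$$|\Gamma(U)|\ge|U|\qquad\text{whenever }|U|\le K_0.\tag{A.1}$$

Let $F$ be the field with $K_0^2N^3$ elements. For $y\in F$, define the additive map $\psi_y(u)=\sum_{j=1}^du_jy^{j-1}$ from $\mathbb F_2^d$ to $F$. Two distinct vectors have the same image for fewer than $d$ values of $y$. Hence, for every set of at most $K_0N$ vectors, some $\psi_y$ is injective on that set.

*Step 2: the basic system.* The inputs are the $D$ pairs $(p,a)\in\mathbb F_q\times\mathbb F_q^\ell$. The other nodes are a target $z$ and the symbols
$$[y,t,b],\qquad[y,t,b,p],\qquad[y,t,b,p,a]\qquad(y,b\in F,\ 0\le t\le J).$$
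For all $y,b,p,a$, all $1\le t\le J$ and all $v\in A_t$, the rules are:

1. $\emptyset\to[y,0,0]$ and $\emptyset\to[y,0,0,p,0]$;
2. $\{[y,t-1,b],\ [y,t-1,b,p,a],\ (p,a+H_p(v))\}\to[y,t,b+\psi_y(v),p,a+H_p(v)]$;
3. $\{[y,t,b,p,a]\}\to[y,t,b,p]$;
4. $\{[y,t,b,p']:p'\in\mathbb F_q\}\to[y,t,b]$;
5. $\{[y',J,0]:y'\in F\}\to z$.

The size is $O(|F|^2DN)=O(N^{5\ell^2+3\ell+9})$, which is at most $N^{6\ell^2}$.

Suppose that $0=v_1+\dots+v_J$ with $v_t\in A_t$, and put $u_t=v_1+\dots+v_t$. The set $S=\bigcup_{t=1}^J\Gamma(u_t)$ has at most $Nq=k_0$ elements. By induction on $t$, its closure contains $[y,t,\psi_y(u_t),p,H_p(u_t)]$ and $[y,t,\psi_y(u_t)]$ for all $y$ and $p$. So $S$ is a key.

Conversely, let $S$ be a key with $|S|<K_0$. By (A.1), the set
$$U=\{0\}\cup\{u\in\mathbb F_2^d:\Gamma(u)\subseteq S\}$$
has at most $K_0$ elements. Thus $C=U+(\{0\}\cup A_1\cup\dots\cup A_J)$ contains $U$ and has at most $K_0N$ elements. Fix $y$ such that $\psi_y$ is injective on $C$. We prove two statements by induction on $t$.

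(i) If $[y,t,b,p,a]\in\mathrm{cl}(S)$, some $u\in C\cap Y_t$ has $\psi_y(u)=b$ and $H_p(u)=a$. If $t\ge1$, then also $(p,a)\in S$.

(ii) If $[y,t,b]\in\mathrm{cl}(S)$, some $u\in U\cap Y_t$ has $\psi_y(u)=b$.

Both hold for $t=0$ with $u=0$. Let $t\ge1$, and consider an application of rule 2. Its first two premises give vectors $u\in U\cap Y_{t-1}$ and $u'\in C$ with $\psi_y(u)=\psi_y(u')=b$ and $H_p(u')=a$. Injectivity gives $u=u'$. By additivity, $u+v\in C\cap Y_t$ is the vector required in (i) for the head of the rule. The third premise lies in $S$, since no input is the head of a rule. This proves (i).

If $[y,t,b]\in\mathrm{cl}(S)$, then rules 3 and 4 together with (i) give, for each $p$, a vector $u^{(p)}\in C\cap Y_t$ with $\psi_y(u^{(p)})=b$ and $(p,H_p(u^{(p)}))\in S$. By injectivity, these vectors are all equal. Their common value therefore lies in $U$, which proves (ii).

Since $S$ is a key, $[y,J,0]\in\mathrm{cl}(S)$. By (ii) and injectivity, $0\in Y_J$. Thus, for an unsatisfiable formula, every key of the basic system has at least $K_0$ elements.

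*Step 3: composition.* Put $h_1=K_0/N$ and $X=\mathbb F_D^{\ell+1}$. Apply Lemma A.1 with $(q,d,h)$ replaced by $(D,\ell+1,h_1)$. We obtain a $D$-element set $\Gamma_1(x)\subseteq X$ for each $x\in X$, such that
$$|\Gamma_1(U)|\ge(D-\ell^2h_1)|U|\qquad\text{whenever }|U|\le h_1^\ell.\tag{A.2}$$

Take disjoint copies $X_0,\dots,X_\ell$ of $X$. For each $t\ge1$ and $x\in X_t$, add a fresh copy of the basic system. Identify its target with $x$, and its $D$ inputs with the nodes of $\Gamma_1(x)$ in $X_{t-1}$. The inputs of the composed system are the nodes of $X_0$, and its target is one fixed node of $X_\ell$. For $S\subseteq X_0$, a node $x\in X_t$ with $t\ge1$ lies in $\mathrm{cl}(S)$ exactly when $\Gamma_1(x)\cap\mathrm{cl}(S)$ is a key of its copy.

If the formula is satisfiable, each required node of $X_t$ needs at most $k_0$ nodes of $X_{t-1}$. So there is a key with at most $k=k_0^\ell$ elements.

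Suppose that the formula is unsatisfiable, and let $S$ be a key. Let $t\ge1$ and $U\subseteq X_t\cap\mathrm{cl}(S)$ with $|U|\le h_1^\ell$. For each $x\in U$, at most $D-K_0$ nodes of $\Gamma_1(x)$ lie outside $\mathrm{cl}(S)$. By (A.2),
$$|X_{t-1}\cap\mathrm{cl}(S)|\ge|\Gamma_1(U)|-(D-K_0)|U|\ge(K_0-\ell^2h_1)|U|\ge h_1|U|.$$
Start from the target and apply this to sets of sizes $1,h_1,\dots,h_1^{\ell-1}$. Since $X_0\cap\mathrm{cl}(S)=S$, we obtain $|S|\ge K$, where $K=h_1^\ell$.

Finally, the size $Z$ of the composed system satisfies
$$\max\{Z_0,K\}\le|X|\le Z\le(\ell+1)D^{\ell+1}N^{6\ell^2}\le N^{\ell^3+12\ell^2}.$$
Therefore
$$K/k=N^{\ell^3-\ell^2-4\ell}\ge N^{\ell^3-2\ell^2}\ge Z^{1-\epsilon}.$$
Since $\ell$ is fixed, the construction takes polynomial time. $\square$

## References

[1] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi: Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, **66** (2001), 171–191.

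[2] N. Alon, R. Yuster, and U. Zwick: Color-coding. *Journal of the ACM*, **42** (1995), 844–856.

[3] I. Dinur and S. Safra: On the hardness of approximating label-cover. *Information Processing Letters*, **89** (2004), 247–254.

[4] M. Grötschel, L. Lovász, and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[5] V. Guruswami, C. Umans, and S. Vadhan: Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, **56** (2009), Article 20.

[6] I.M. Hair and A. Sahai: Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869 (2026).

[7] G.A. Hanasusanto, V. Roitch, D. Kuhn, and W. Wiesemann: Ambiguous joint chance constraints under mean and dispersion information. *Operations Research*, **65** (2017), 751–767.

[8] K. Isii: On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, **14** (1962), 185–197.

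[9] T. Kitahara, S. Mizuno, and K. Nakata: An extension of a minimax approach to multiple classification. *Journal of the Operations Research Society of Japan*, **50** (2007), 123–136.

[10] G.R.G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M.I. Jordan: A robust minimax approach to classification. *Journal of Machine Learning Research*, **3** (2002), 555–582.

[11] D. Marx: Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, **79** (2013), 144–151.

[12] V. Shoup: New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, **54** (1990), 435–447.

[13] C. Umans: Hardness of approximating $\Sigma_2^p$ minimization problems. *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science* (1999), 465–474.

[14] L. Vandenberghe, S. Boyd, and K. Comanor: Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, **49** (2007), 52–64.

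[15] W. Xie, S. Ahmed, and R. Jiang: Optimized Bonferroni approximations of distributionally robust joint chance constraints. *Mathematical Programming*, **191** (2022), 79–112.

[16] S. Zymler, D. Kuhn, and B. Rustem: Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, **137** (2013), 167–198.
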